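# Classifying Predicates and Languages: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Keywords:** limit classification, inductive inference, diagonalization

**Abstract.** Smith, Wiehagen and Zeugmann proved that a partition of the recursive functions may be unclassifiable although its restriction to predicates is classifiable. We derive this theorem from a single recurrence, which adds up the guesses of the classifier. The proof needs no case analysis and gives more: every partition of the recursive predicates into $k\ge 2$ sets is the restriction of an unclassifiable partition. We also give short, direct proofs of their two mind change hierarchies and of their theorem on classifying indexed families from positive and negative data.

## 1. Introduction

A classification machine reads the values of a function and has to settle, in the limit, on the name of a class containing it (cf. Wiehagen and Smith (1995)). Smith, Wiehagen and Zeugmann (1997), henceforth SWZ, asked whether this task becomes easier when the inputs are *predicates*, i.e., $\{0,1\}$ valued functions. Their Theorem 1 answers this leading question, and we regard it as their main theorem. It states that the recursive functions can be split into three sets that are not classifiable, while the restrictions of these sets to predicates are classifiable with at most two mind changes.

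The proof of SWZ is the closest earlier work. It takes the unbounded functions as one class and divides the bounded ones according to how their maximum recurs. A diagonal function is then built by an initial phase with two cases and an induction with three cases. Three further cases show that the classifier fails on it.

Defeating a machine with data that depend on its own guesses is an old idea (cf. Putnam (1963), Gold (1967), Kelly (1996)). A common version forces one mind change after another in stages (cf. Alexander (2011), Theorem 1). Classification was studied further by Gasarch et al. (1998) and Case et al. (2004). Purely topological impossibility results do not suffice for the present theorem. Since there are only countably many recursive functions, a noncomputable classifier can handle any partition of them by enumeration. So a construction in stages must also be checked to be effective.

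We keep the diagonal idea, and we keep the class of unbounded functions from SWZ. Our simplification is to let the input be the *running sum of the machine's guesses*. If the unbounded class is named $0$, then this sum is bounded exactly when the machine settles on "unbounded." This observation replaces all the case distinctions, and it makes the other classes irrelevant.

Section 2 fixes the model and Section 3 proves the main theorem. Sections 4 and 5, which are independent of Section 3, shorten the proofs of Theorems 8, 9 and 26 of SWZ. None of our proofs relies on a cited result.

## 2. Technical Preliminaries

Let $\mathbb N=\{0,1,2,\ldots\}$. We write $\mathcal R$ for the set of total recursive functions from $\mathbb N$ to $\mathbb N$, and $\mathcal R_{0,1}$ for the set of $\{0,1\}$ valued ones. For $S\subseteq\mathcal R$ put $\rho(S)=S\cap\mathcal R_{0,1}$. The initial segment $(f(0),\ldots,f(n))$ is written $f^n$. "Almost all" allows finitely many exceptions. As in SWZ, the parts of a partition may be empty unless we say otherwise.

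A *machine* is an algorithm that reads $f(0),f(1),\ldots$ and from time to time outputs a number, called a hypothesis. It *converges to $j$* on $f$ if, from some time on, its most recent hypothesis is $j$. A *mind change* is a pair of consecutive, distinct hypotheses. A *classification machine* (CM) for $k$ classes is a machine with hypotheses in $\{0,\ldots,k-1\}$.

**Definition 1.** *Let $k\ge2$, and let $S_0,\ldots,S_{k-1}$ be pairwise disjoint sets of total functions.*

(1) *A CM classifies $(S_0,\ldots,S_{k-1})$ if, for each $i<k$, it converges to $i$ on every $f\in S_i$. If such a CM exists, we write $(S_0,\ldots,S_{k-1})\in CL$.*

(2) *If some such CM makes at most $c$ mind changes on every $f\in S_0\cup\ldots\cup S_{k-1}$, we write $(S_0,\ldots,S_{k-1})\in CL^c$.*

We use the customary clock. For a CM $M$ for $k$ classes, let $M(f^n)$ be its most recent hypothesis after $n$ steps of computation on $f$, and let $M(f^n)=k$ if there is none yet. Reading a value takes a step, so $M(f^n)$ is a total computable function of $f^n$. For $j<k$, the machine converges to $j$ on $f$ iff $M(f^n)=j$ for almost all $n$.

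## 3. Predicates versus Arbitrary Recursive Functions

We prove the main theorem in a form that allows the restriction to predicates to be prescribed.

**Theorem 1.** *Let $k\ge2$, and let $(P_0,\ldots,P_{k-1})$ be any partition of $\mathcal R_{0,1}$. Then there is a partition $(S_0,\ldots,S_{k-1})$ of $\mathcal R$ such that*

(1) $\rho(S_i)=P_i$ *for all $i<k$,*

(2) $(S_0,\ldots,S_{k-1})\notin CL$.

*Proof.* Add the unbounded recursive functions to $P_0$, and add the remaining members of $\mathcal R\setminus\mathcal R_{0,1}$ to $P_1$. This gives a partition $(S_0,\ldots,S_{k-1})$ of $\mathcal R$ satisfying (1). Suppose that a CM $M$ classifies it, and define

$$f(0)=2,\qquad f(n+1)=f(n)+M(f^n).$$

Then $f$ is recursive and is not a predicate. Its increments are the natural numbers $M(f^n)$, so

$$f\text{ is bounded}\iff M(f^n)=0\text{ for almost all }n\iff f\in S_0\iff f\text{ is unbounded}.$$

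This contradiction proves (2). ☒

**Corollary 2.** *For every $k\ge2$ there are pairwise disjoint sets $S_0,\ldots,S_{k-1}$, each containing a predicate, such that*

(1) $S_0\cup\ldots\cup S_{k-1}=\mathcal R$,

(2) $(S_0,\ldots,S_{k-1})\notin CL$,

(3) $(\rho(S_0),\ldots,\rho(S_{k-1}))\in CL^0$.

*Proof.* Apply Theorem 1 to the nonempty sets $P_i=\{f\in\mathcal R_{0,1}\mid f(0)+\ldots+f(k-2)=i\}$, $i<k$. They are classified by the CM whose only hypothesis is this sum. ☒

Since $CL^0\subseteq CL^2$, the case $k=3$ gives Theorem 1 of SWZ, and the cases $k\ge3$ give their Corollary 2. Moreover, two classes suffice, and no mind change is needed.

The simplification does not depend on changing the example. In SWZ, $S_0$ consists of the unbounded recursive functions, $S_1$ of the bounded ones that never take their maximum twice in a row, and $S_2$ of the rest. Our proof of unclassifiability uses only that $S_0\setminus\mathcal R_{0,1}$ is the set of unbounded recursive functions, so it applies verbatim to this partition. On predicates, one classifies it with at most two mind changes as SWZ do: answer $1$ while the data contain a one but no two adjacent ones, and answer $2$ otherwise.

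## 4. The Mind Change Hierarchy

A second recurrence yields both hierarchies of SWZ. In the next theorem, $k=c+2$ gives their Theorem 8, which they prove by a construction in stages. The case $k=2$ gives their Theorem 9, for which they invoke a hierarchy of limiting recursive functions. Counting ones is taken from their proof of Theorem 8. Taking the parity of a count is familiar from the difference hierarchy (cf. Putnam (1965), Alexander (2014)).

**Theorem 3.** *Let $c\in\mathbb N$ and $2\le k\le c+2$. Then there are nonempty, pairwise disjoint sets $S_0,\ldots,S_{k-1}$ such that*

(1) $S_0\cup\ldots\cup S_{k-1}=\mathcal R_{0,1}$,

(2) $(S_0,\ldots,S_{k-1})\in CL^{c+1}\setminus CL^c$.

*Proof.* For a predicate $f$, put $s_n=f(0)+\ldots+f(n)$ and

$$h(f^n)=\min\{s_n,\,c+1\}\bmod k.$$

This value changes at most $c+1$ times as $n$ grows. Let $S_i$ consist of the $f\in\mathcal R_{0,1}$ for which its limit is $i$. These sets partition $\mathcal R_{0,1}$, and $S_i$ contains every predicate with exactly $i$ ones. The CM that outputs $h(f^0),h(f^1),\ldots$ classifies them with at most $c+1$ mind changes.

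Let $M$ be any CM classifying these sets. Define $f\in\mathcal R_{0,1}$ by

$$f(0)=0,\qquad f(n+1)=1\iff M(f^n)=h(f^n).$$

Since $M(f^n)$ and $h(f^n)$ have the same limit, $f(n)=1$ for almost all $n$. Hence $s_n$ takes each value $j\in\mathbb N$ in turn, and there is a last $n=n_j$ with $s_n=j$. Then $f(n_j+1)=1$, and therefore

$$M(f^{n_j})=h(f^{n_j})=j\bmod k\qquad (j=0,\ldots,c+1).$$

Consecutive values in this list differ because $k\ge2$. Thus $M$ makes at least $c+1$ mind changes on $f$. ☒

## 5. Classification of Indexed Families

Fix an effective enumeration of the strings over a finite alphabet $\Sigma$. We identify a language with its characteristic function. Thus $2^{\Sigma^*}$ is the set of all $\{0,1\}$ valued functions, recursive or not, and a machine reading such a function receives positive and negative data. As in SWZ, learning is class preserving.

**Definition 2.** *An indexed family $\mathcal F$ is learnable with at most $m$ mind changes if there are a uniformly recursive sequence of predicates $(g_j)_{j\in\mathbb N}$ and a machine $M$ such that*

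(1) $\mathcal F=\{g_j\mid j\in\mathbb N\}$,

(2) *on every $f\in\mathcal F$, the machine $M$ makes at most $m$ mind changes and converges to some $j$ with $g_j=f$.*

The next result is Theorem 26 of SWZ. Their proof first obtains a total, consistent learner from a characterization theorem of Lange and Zeugmann (1992). This step can be omitted. It is enough to compare the current hypothesis with the data, a standard device in inductive inference (cf. Gold (1967), Blum and Blum (1975)).

**Theorem 4.** *Let $m\in\mathbb N$, and let $\mathcal F$ be an indexed family that is learnable with at most $m$ mind changes. Then $2^{\Sigma^*}$ has a partition $(\mathcal F_0,\ldots,\mathcal F_{m+1})$ such that*

(1) $\mathcal F_0\cup\ldots\cup\mathcal F_m=\mathcal F$,

(2) $(\mathcal F_0,\ldots,\mathcal F_{m+1})\in CL$.

*Proof.* Take $M$ and $(g_j)$ as in Definition 2. For $i\le m$, let $\mathcal F_i$ consist of the $f\in\mathcal F$ on which $M$ makes exactly $i$ mind changes. Let $\mathcal F_{m+1}=2^{\Sigma^*}\setminus\mathcal F$. This is a partition satisfying (1).

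Given $f^n$, the classifier runs $M$ on $f$ for $n$ steps. Let $i$ be the number of mind changes so far, and let $j$ be the most recent hypothesis. The classifier outputs $i$ if $i\le m$, $j$ exists, and $g_j(x)=f(x)$ for all $x\le n$. Otherwise it outputs $m+1$.

If $f\in\mathcal F$, then $i$ and $j$ reach final values with $f\in\mathcal F_i$ and $g_j=f$. So the output converges to $i$.

Now let $f\notin\mathcal F$. If $M$ never outputs a hypothesis, or makes more than $m$ mind changes, the output converges to $m+1$. Otherwise $j$ reaches a final value. Since $g_j\in\mathcal F$, we have $g_j(x)\ne f(x)$ for some $x$, and the output again converges to $m+1$. ☒

Merging the answers $0,\ldots,m$ classifies $\mathcal F$ against its complement, which is Corollary 27 of SWZ.

## 6. Conclusions and Open Problems

The separation between classifying predicates and classifying arbitrary recursive functions follows from the recurrence $f(n+1)=f(n)+M(f^n)$.

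SWZ asked when an unclassifiable collection becomes classifiable on restriction to predicates. Theorem 1 shows that unclassifiability of a partition, taken alone, places no condition on its restriction. It does not give a criterion for particular, naturally defined partitions, and we leave that part of their question open.
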